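\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\im}{\mathrm{i}}

\title{Learning Multi-Index Models with\\ Generically Biased Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complementary label names a class to which an example does \textbf{not} belong. Guarantees for efficient learning from such labels usually need an invertible transition matrix, and some matrices are known to make even Gaussian linear classification much harder. We show that in multi-index models the harmful matrices are exceptional, even among singular ones. We fix the number of classes and the number of relevant directions of the input in $\R^d$. The input is sub-Gaussian along these directions and is independent Gaussian noise in the others. (1) For every such problem and every $k\ge2$, almost every transition matrix with a prescribed zero pattern reveals, through conditional moments of order at most $k$, exactly the directions that true labels reveal, unless the pattern forces two rows to coincide. The matrix may have rank two. An arbitrary annotator who looks at the relevant directions also loses none of them once a small random class bias is mixed in. (2) Hence, for Gaussian inputs and every $\alpha\ge1$, a polynomial-time algorithm with $O(d^\alpha\log d)$ complementary labels and $O(1)$ true labels matches, to any fixed accuracy, every efficient statistical query learner that has the equivalent of $d^\alpha$ true labels. It does not know the matrix. (3) Gaussian linear classifiers are learned from $O(d)$ complementary labels alone when the random matrix is known, even if only two classes are ever named. The constants are independent of $d$ but are not explicit.
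\end{abstract}

\section{Introduction}
It is often easier to rule out a class than to find the right one. Ishida et al.\ \cite{ishida} showed that a classifier can be trained on such complementary labels when they are chosen uniformly. Yu et al.\ \cite{yu} pointed out that annotators are biased, both by their experience and by the content of the example. They described the first kind of bias by a transition matrix $\Q$ and proved that a corrected loss is consistent when $\Q$ is invertible. Their experiments went beyond this theorem. On MNIST, a randomly generated sparse \emph{singular} matrix did as well as an invertible one. They suggested that the real requirement is that every class be used as a complementary label.

Later theory points in the opposite direction. Under the Gaussian distribution on $\R^d$, a linear classifier with $c$ classes can be learned efficiently from $O(d)$ true labels. Yet there are complementary labels that identify it and for which statistical query (SQ) algorithms have complexity $d^{\Omega(c)}$ \cite{dikz}. This leaves a basic question. Does a \emph{typical} bias make learning harder than it is with true labels?

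We answer this question for multi-index models, in which the label depends on a fixed number of unknown directions and the other directions carry Gaussian noise. These models include linear classifiers and deep networks with a first layer of fixed width under Gaussian inputs, as well as mixtures of spherical Gaussians. Their complexity with true labels is understood: with about $d^{k/2}$ examples, efficient algorithms find the directions that can be reached one after another by conditional moments of order at most $k$ \cite{dlb,dikz}. We call the span of these directions $V_k$. Our results are as follows.

\begin{enumerate}
\item Fix the problem, and fix the labels that each class is allowed to receive, in any way that does not force two rows of $\Q$ to be equal. For almost every choice of the transition probabilities and every $k\ge2$, complementary labels reveal exactly $V_k$ (Theorem~\ref{thm:identify}). Invertibility is not needed, and all but two columns of $\Q$ may be zero. If the annotator depends on the relevant directions in an arbitrary way, mixing in a small random class bias, with at least two allowed labels per class, is enough to reveal all of $V_k$.
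\item A polynomial-time algorithm that does not know the annotator recovers $V_k$ from $O(d^{k/2}\log d)$ complementary labels, or $O(d)$ when $k=2$. With a number of true labels independent of $d$, it comes within any fixed $\epsilon$ of the best error attainable on $V_k$ (Theorem~\ref{thm:main}). For Gaussian inputs, efficient SQ learners with true labels do no better at the same exponent of $d$ (Corollary~\ref{cor:match}).
\item If the label is determined by $V_k$, the true labels can be dropped, provided that the learner knows $\Q$ or knows a zero pattern that tells the classes apart. In particular, $O(d)$ complementary labels then suffice for Gaussian linear classifiers, uniformly over the classifier (Corollary~\ref{cor:linear}).
\end{enumerate}

A fixed nonzero moment obviously survives a random matrix. The difficulty is that the learner must condition on the directions it has already found, and these depend on $\Q$. Each matrix could lead the learner to a dead end of its own. This does happen for $k=1$, where a single problem defeats every singular matrix (Section~\ref{sec:discuss}). To exclude it for $k\ge2$, we follow the dead end around a closed loop of label encodings and show that it gives equality in Wirtinger's inequality. Positivity of probabilities then forces the dead end to stay fixed, so that it is a dead end for true labels too.

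Throughout, the numbers of classes and of relevant directions are constants, and $\Q$ is drawn independently of the problem. We make no distribution-free claim.

\section{Related Work}
\paragraph{Learning with complementary labels.} After \cite{ishida,yu}, Lin and Lin \cite{lin} reduced the problem to estimating complementary probabilities and decoding to the nearest row of $\Q$, which need not be invertible. Mai et al.\ \cite{mai} use biased matrices to handle many classes. Our concern is different: we ask how many complementary labels a polynomial-time learner needs in high dimension.

\paragraph{Learning with noisy labels.} Loss correction and related reductions apply when the label channel can be inverted \cite{patrini,vanrooyen,fotakis}. Without this assumption there are SQ lower bounds for multiclass linear classifiers, both distribution-free \cite{dmrt} and Gaussian \cite{dikz}. Appendix E of \cite{dikz} treats complementary labels. The algorithms with $O(d)$ examples in \cite{dikz} have error proportional to the noise rate, which says nothing when every observed label is wrong. Our results are a smoothed analysis \cite{spielman} in which only the annotator is randomized.

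\paragraph{Learning multi-index models.} The closest work is that of Damian, Lee and Bruna \cite{dlb}, whose \emph{generative leap} extends the generative exponent of \cite{damian} and determines the exponent of $d$ for a given label. Related characterizations appear in \cite{troiani,dikz,dikr}. The subspace $V_k$, the iterative search for directions, the spectral estimator and the lower bound that we use are adaptations of these works. In \cite{dlb}, the generative leap is attained by label transformations that depend on the subspace already found. Our main new ingredient, Theorem~\ref{thm:generic}, shows that for $k\ge2$ a single random real encoding of the classes, chosen in advance, works at all stages. Cornacchia et al.\ \cite{cornacchia} show that a random shift of the inputs makes low-dimensional functions easier to learn. Here the inputs and the true labels are left unchanged.

\section{Problem Setup}
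Let $[c]=\{1,\dots,c\}$ with $c\ge3$. A \emph{problem} is a law $P$ of a triple $(Z,Y,J)\in\R^r\times[c]\times[c]$ with $J\ne Y$. Here $Z$ holds the relevant features, $Y$ is the true label, and $J$ is the complementary label suggested by the content of the example. Their dependence is arbitrary.

\begin{assumption}\label{as:model}
$\E\exp(\|Z\|^2/B^2)\le2$, and the observed input is $X=UZ+(I-UU^\top)X^\circ$. The matrix $U\in\R^{d\times r}$ is unknown and has orthonormal columns, and $X^\circ\sim N(0,I_d)$ is independent of $(Z,Y,J)$.
\end{assumption}

With probability $\sigma$, independently of everything else, the annotator draws the complementary label $\bar Y$ from row $Y$ of a transition matrix $\Q$. Otherwise she reports $\bar Y=J$. The case $\sigma=1$ is the model of \cite{yu}.

For each class $y$, fix a nonempty set $A_y\subseteq[c]\setminus\{y\}$ of allowed labels. Let $\mathcal Q$ be the polytope of row-stochastic matrices whose row $y$ is supported on $A_y$, and let $\mu$ be the uniform distribution on $\mathcal Q$.

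\begin{assumption}\label{as:bias}
The matrix $\Q$ is drawn once, independently of the problem and of $U$, from a law with density at most $\rho$ with respect to $\mu$. One of the following holds:
\begin{itemize}
\item[(i)] $\sigma=1$, and no two classes have the same one-element set $A_y$;
\item[(ii)] $0<\sigma\le1/2$, and $|A_y|\ge2$ for every $y$.
\end{itemize}
\end{assumption}

The ``with0'' patterns of \cite{yu} have $|A_y|=3$ or $5$. An annotator who knows only classes $1$ and $2$ has $A_y=\{1,2\}\setminus\{y\}$. This pattern satisfies (i), and all its matrices have rank two.

The risk of a classifier is $R(f)=\Pr(f(X)\ne Y)$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $Z_V=\Pi_VZ$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The Hermite tensors are defined by $e^{\xi\cdot x-\xi\cdot\xi/2}=\sum_\ell\langle\He_\ell(x),\xi^{\otimes\ell}\rangle/\ell!$. We take $d\ge\max(r,3)$ and put
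\[
n_2(d)=d,\qquad n_k(d)=d^{k/2}\log d\quad(k\ge3).
\]
The letter $K$ denotes constants that do not depend on $d$, $U$ or $\Q$ and may change from line to line.

\section{Methodology}
We first describe what true labels reveal to an efficient learner. We then give the algorithm for complementary labels.

\subsection{Learning with True Labels}
The moments of class $y$ are collected in the function
\begin{equation}\label{eq:F}
F_y(\xi)=\E\big[1(Y=y)\,e^{\xi\cdot Z-\xi\cdot\xi/2}\big].
\end{equation}
It is nonnegative on $\R^r$. It is also \emph{entire}, by which we mean that it is given by a real power series converging on all of $\mathbb C^r$. We write $F^{[n]}$ for the homogeneous part of degree $n$ of an entire function $F$.

Call a subspace $V\subseteq\R^r$ \emph{$k$-closed} for $F$ if
\begin{equation}\label{eq:closed}
\partial_w^\ell F(v)=0\qquad\text{for all }v\in V,\ w\in V^\perp,\ 1\le\ell\le k .
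\end{equation}
Part (b) of the next lemma says that such a subspace is a dead end: conditioning on it reveals no new direction through moments of order at most $k$.

\begin{lemma}\label{lem:closed}
(a) $V$ is $k$-closed for $F$ if and only if it is mapped into itself by all the polynomial maps
\begin{equation}\label{eq:Gamma}
\Gamma(v)=\nabla\partial_{u_1}\cdots\partial_{u_{\ell-1}}F^{[n]}(v),\qquad n\ge0,\quad1\le\ell\le k,\quad u_1,\dots,u_{\ell-1}\in\R^r .
\end{equation}
Hence any entire functions $G_1,\dots,G_m$ have a smallest common $k$-closed subspace $V_k(G_1,\dots,G_m)$.

(b) $V$ is $k$-closed for $F_1,\dots,F_c$ if and only if $\E[\Pi_{V^\perp}^{\otimes\ell}\He_\ell(Z)\mid Z_V,Y]=0$ for $1\le\ell\le k$.
\end{lemma}

The proof is in Appendix~\ref{app:closed}. Define the \emph{learnable subspace} and its risk by
\[
V_k=V_k(F_1,\dots,F_c),\qquad R_k(P)=\inf_g\Pr\big(g(Z_{V_k})\ne Y\big).
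\]
For Gaussian $Z$, the generative leap of \cite{dlb} is the least $k$ for which $V_k$ contains every direction on which $Y$ depends. From that $k$ on, $R_k$ is the Bayes risk.

An SQ algorithm \cite{kearns} asks for expectations of functions $\psi(X,Y)\in[-1,1]$ and receives them up to an adversarial error, called the tolerance. Tolerance $n^{-1/2}$ is the usual proxy for $n$ examples. The following is a version of the lower bounds in \cite{dikz,dikr,dlb}, proved for completeness in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Suppose that Assumption~\ref{as:model} holds, that $Z$ has a bounded density with respect to $N(0,I_r)$, and that $U$ is uniformly random. Let $0<\alpha<(k+1)/2$. There are $\gamma>0$ and an oracle of tolerance $d^{-\alpha/2}$ for $(X,Y)$ such that every algorithm making at most $\exp(d^\gamma)$ queries outputs $f$ with $R(f)\ge R_k(P)-d^{-\alpha/2}$, with probability tending to one as $d\to\infty$.
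\end{proposition}

\subsection{Learning with Complementary Labels}
Let $H_j$ and $\bar F_j$ be defined as in \eqref{eq:F}, with the events $J=j$ and $\bar Y=j$. Then
\begin{equation}\label{eq:Fbar}
\bar F_j=(1-\sigma)H_j+\sigma\sum_{y}Q_{yj}F_y ,
\end{equation}
and the subspace revealed by complementary labels is $\bar V_k=V_k(\bar F_1,\dots,\bar F_c)$. The algorithm has two steps, neither of which uses $\Q$.

\paragraph{Step 1: finding a subspace.} Fix a threshold $\tau\in(0,1/2)$ and start with $S=\{0\}\subset\R^d$. In each round, draw fresh examples and split them into two halves. For every $j\in[c]$, every $1\le\ell\le k$, every $v$ in a $\tau$-net of the unit ball of $S$, and each $\omega\in\{\cos,\sin\}$, consider
\begin{equation}\label{eq:T}
T=\E\big[1(\bar Y=j)\,\omega(v\cdot X)\,\Pi_{S^\perp}^{\otimes\ell}\He_\ell(X)\big],
\end{equation}
read as a $d\times d^{\ell-1}$ matrix. Let $\hat T_1,\hat T_2$ be its empirical versions on the two halves, and put $\hat M=(\hat T_1\hat T_2^\top+\hat T_2\hat T_1^\top)/2$. If some $\hat M$ has an eigenvalue above $2\tau$, add one corresponding eigenvector to $S$. Otherwise stop and return $S$. If this has not happened after $r+1$ rounds, return $\{0\}$.

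\paragraph{Step 2: fitting a classifier.} Divide a large ball of $S$ into small cells, and treat its exterior as one more cell. Among the classifiers that depend only on the cell containing $\Pi_SX$, minimize the empirical error on a few examples with true labels. Section~\ref{sec:notrue} gives conditions under which complementary labels can be used instead.

For fixed parameters, the running time is polynomial in $d$ and the sample size.

\section{Identification of the Learnable Subspace}
The algorithm can only be expected to find $\bar V_k$, so we must compare $\bar V_k$ with $V_k$. The comparison rests on the following statement, in which one linear combination replaces a whole family of functions.

\begin{theorem}\label{thm:generic}
Let $k\ge2$, and let $G_1,\dots,G_m$ be entire and nonnegative on $\R^r$. There is a nonzero polynomial $\Psi$ on $\R^m$ such that
\[
V_k(q_1G_1+\dots+q_mG_m)=V_k(G_1,\dots,G_m)\qquad\text{whenever }\Psi(q)\ne0 .
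\]
\end{theorem}

The proof is in Appendix~\ref{app:generic}. Nonnegativity cannot be dropped: if $G_y(\xi)=\xi_y$ and $m=r\ge2$, the left side is the line $\R q$ and the right side is $\R^r$.

Applying Theorem~\ref{thm:generic} to a suitable combination of the functions \eqref{eq:Fbar} gives our identification result.

\begin{theorem}\label{thm:identify}
Suppose that Assumptions~\ref{as:model} and \ref{as:bias} hold. With probability one over $\Q$, we have $\bar V_k\supseteq V_k$ for every $k\ge2$. If $\sigma=1$, then $\bar V_k=V_k$.
\end{theorem}

The proof is in Appendix~\ref{app:identify}. For $\sigma=1$, the condition on the zero pattern is also necessary. If two classes always receive the same label, consider a Gaussian halfspace that uses only these two classes. Then $\bar Y$ is constant, so $\bar V_k=\{0\}\ne V_k$.

\section{Convergence Analysis}
We now pass from exact moments to samples. A subspace $S\subseteq\R^d$ enters the analysis only through the $r\times r$ matrix $C=U^\top\Pi_SU$, which satisfies $0\preceq C\preceq I$. For any such matrix, define
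\begin{equation}\label{eq:D}
D(P,\Q,C)=\max_{j\in[c],\ 1\le\ell\le k,\ \|a\|\le1}\Big\|\big((I-C)^{1/2}\big)^{\otimes\ell}\,\nabla^\ell\bar F_j\big(\im\,C^{1/2}a\big)\Big\|_F ,
\end{equation}
where $a\in\R^r$ and $\im=\sqrt{-1}$. This measures the signal left outside $S$, and it does not involve $d$.

\begin{lemma}\label{lem:alg}
Suppose that Assumption~\ref{as:model} holds, and let $k\ge2$.

(a) There is $K=K(c,r,k,B)$ such that, for every $\Q$ and $\sigma$ and all $\tau,\delta\in(0,1/2)$, Step 1 with $\tau^{-K}\delta^{-1}n_k(d)$ examples returns $S$ with $\dim S\le r$ and $D(P,\Q,U^\top\Pi_SU)\le K\sqrt\tau$, with probability at least $1-\delta$.

(b) If $D(P,\Q,C)=0$, then $\bar V_k\subseteq\ker(I-C)$.
\end{lemma}

The proof is in Appendix~\ref{app:alg}. Together with Theorem~\ref{thm:identify}, it yields the main guarantee. Probabilities below are over both $\Q$ and the sample.

\begin{theorem}\label{thm:main}
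Suppose that Assumptions~\ref{as:model} and \ref{as:bias} hold. Fix $c,r,B$, the sets $A_y$ and $k\ge2$, and let $\epsilon,\delta\in(0,1/2)$.

(a) For each problem $P$ there is $K$, independent of $\rho,\sigma,\epsilon,\delta$, such that Step 1 with a suitable threshold and
\[
\Big(\frac{\rho}{\sigma\epsilon\delta}\Big)^{K}n_k(d)
\]
complementary labels returns $S$ with $\dim S\le r$ and $\|(I-\Pi_S)U\Pi_{V_k}\|_F\le\epsilon$, with probability at least $1-\delta$.

(b) Let $\mathcal P$ be a weakly closed set of problems, each with $R_k(P)\le\beta$. There are $K$, $m$ and tuning parameters, depending on $\mathcal P,\beta,\rho,\sigma,\epsilon,\delta$, with the following property. For every $P\in\mathcal P$, $d$ and $U$, the algorithm with $Kn_k(d)$ complementary labels and $m$ true labels returns $\hat f$ with $R(\hat f)\le\beta+\epsilon$, with probability at least $1-\delta$.
\end{theorem}

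The proof is in Appendix~\ref{app:main}. Take $\mathcal P=\{P\}$ and $k=\lfloor2\alpha\rfloor$, so that $k/2\le\alpha<(k+1)/2$. Comparing (b) with Proposition~\ref{prop:lower} gives the following.

\begin{corollary}\label{cor:match}
Suppose that Assumptions~\ref{as:model} and \ref{as:bias} hold, that $Z$ has a bounded density with respect to $N(0,I_r)$, and that $U$ is uniformly random. Fix $\alpha\ge1$, $\epsilon$ and $\delta$, and let $R^\circ=R_{\lfloor2\alpha\rfloor}(P)$. No SQ learner with true labels, tolerance $d^{-\alpha/2}$ and polynomially many queries can guarantee risk below $R^\circ-o(1)$. Our algorithm has risk at most $R^\circ+\epsilon$ with probability $1-\delta$, using $O(d^\alpha\log d)$ complementary labels and $O(1)$ true labels.
\end{corollary}

\noindent\textbf{Remark.} The bound in Theorem~\ref{thm:main}(a) is polynomial in $1/\sigma$. So a random bias of vanishing size $\sigma=d^{-o(1)}$ already recovers $V_k$ from $d^{k/2+o(1)}$ complementary labels, whatever the annotator $J$ does.

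\section{Learning without True Labels}\label{sec:notrue}
When $V_k$ determines the label, Step 2 can also be run on complementary labels. We replace the $0$--$1$ loss by one of two losses $\lambda(f(X),\bar Y)$. Below, $\Q_y$ is row $y$ of $\Q$ and $e_j$ is a standard basis vector.

\begin{theorem}\label{thm:notrue}
If $\beta=0$, Theorem~\ref{thm:main}(b) holds with $m=0$ in each of the following cases.
\begin{itemize}
\item[(1)] $\sigma=1$ and $\Q$ is known. Use $\lambda(y,j)=\|\Q_y-e_j\|^2$.
\item[(2)] The sets $A_y$ are known, $A_y\not\subseteq A_{y'}$ whenever $y\ne y'$, and $\bar Y\in A_Y$ almost surely. Use $\lambda(y,j)=1(j\notin A_y)$.
\end{itemize}
\end{theorem}

The first loss is the corrected square loss of \cite{yu}. The second case needs no transition probabilities, and it covers every annotator $J$ when $A_y=[c]\setminus\{y\}$.

\paragraph{Linear classifiers.} Call a problem \emph{separable} if, for all $y\ne y'$, there is a unit vector $(u,b)\in\R^{r+1}$ such that, almost surely, $u\cdot Z+b\ge0$ on $\{Y=y\}$ and $u\cdot Z+b\le0$ on $\{Y=y'\}$, and
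\begin{equation}\label{eq:smallball}
\Pr\big(|u\cdot Z+b|<t,\ Y\in\{y,y'\}\big)\le Bt\qquad\text{for all }t>0 .
\end{equation}
The law of $Z$ need not be Gaussian. For instance, any pairwise margin of at least $1/B$ gives \eqref{eq:smallball}.

\begin{corollary}\label{cor:linear}
Under Assumptions~\ref{as:model} and \ref{as:bias}, in either case of Theorem~\ref{thm:notrue}, every separable problem is learned to risk $\epsilon$ with probability $1-\delta$, in time polynomial in $d$, from $Kd$ complementary labels and no true labels. Here $K=K(c,r,B,\rho,\sigma,\epsilon,\delta)$. For $r\ge c-1$ and $B$ large enough in terms of $r$, this covers all classifiers $Y=\arg\max_y(w_y\cdot X+b_y)$ with $X\sim N(0,I_d)$ and ties broken by index.
\end{corollary}

Both results are proved in Appendix~\ref{app:notrue}. In particular, a class can be learned efficiently even though it is never used as a complementary label.

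\section{Discussions}\label{sec:discuss}
We show that three restrictions in our results are needed. In each example, $\sigma=1$ and $Z$ is standard Gaussian.

\paragraph{Exceptional matrices.} ``Almost every'' cannot become ``every'', even when only two classes are named and the rows are distinct. The example is in the spirit of \cite{dikz}. Let $c=2s+1\ge7$, and let the classes be $c$ equal sectors of $\R^2$ in cyclic order. Choose $\theta$ so that the numbers $\cos(2\pi sy/c+\theta)$ are distinct, and rescale them affinely to numbers $q_y$ with minimum $q_{y_0}=0$ and maximum $q_{y_1}=1$. Put $Q_{y,y_0}=q_y$ and $Q_{y,y_1}=1-q_y$. Then $\Pr(\bar Y=y_0\mid Z)$ is a function of the angle of $Z$, and its nonzero frequencies are congruent to $\pm s$ modulo $c$. It is therefore orthogonal to all Hermite polynomials of degrees $1,\dots,s-1$. So $\bar V_{s-1}=\{0\}$, although $R_2=0$. By the argument of Appendix~\ref{app:lower}, efficient SQ algorithms need the equivalent of $d^{(c-1)/4-o(1)}$ examples just to detect that $\bar Y$ depends on $X$. For random matrices with the same zero pattern, $O(d)$ examples suffice to learn.

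\paragraph{First moments.} Theorem~\ref{thm:identify} fails for $k=1$. Let $u_1,\dots,u_c$ be unit vectors at the vertices of a centered regular simplex in $\R^{c-1}$, and let $\Pr(Y=y\mid Z)=(1+u_y\cdot Z/\|Z\|)/c$. The class means span $\R^{c-1}$, so $V_1=\R^{c-1}$. Let $V$ be the span of the vectors $\sum_yQ_{yj}u_y$, $j\in[c]$. It has dimension $\operatorname{rank}\Q-1$. The law of $(Z,\bar Y)$ is unchanged when $Z_{V^\perp}$ changes sign, so $\bar V_1\subseteq V$. Thus $\bar V_1\ne V_1$ for \emph{every} singular $\Q$. This does not affect the exponent of $d$, because second moments also cost only $O(d)$ examples.

\paragraph{Random true labels.} If $\beta>0$, some true labels may be necessary. For singular $\Q$, take $p\ne0$ with $p^\top\Q=0$. Its coordinates sum to zero. For small $t>0$, the two constant posteriors $1/c\pm tp_y$ give the same complementary labels and have different Bayes classifiers.

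\section{Conclusion}
In multi-index models with Gaussian noise, a generic bias hides none of the directions that true labels reveal at any order $k\ge2$, however small the rank of the transition matrix. Complementary labels, with at most a constant number of true labels, therefore attain the same exponent of the dimension as true labels. Our constants come from compactness and from the {\L}ojasiewicz inequality, and we do not bound their growth with $c$ and $r$. Finding such bounds, and proving the same guarantee for gradient descent on the corrected loss, remain open.

\appendix
\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}
\begin{proof}
(a) Replace $v$ by $sv$ in \eqref{eq:closed} and compare powers of $s$. This shows that $V$ is $k$-closed for $F$ if and only if it is $k$-closed for every $F^{[n]}$.

Suppose that it is. By polarization, every derivative of $F^{[n]}$ of order $1,\dots,k$ in directions from $V^\perp$ vanishes on $V$. So do its further derivatives along $V$. For $w\in V^\perp$ and $v\in V$, splitting each $u_i$ along $V\oplus V^\perp$ writes $w\cdot\Gamma(v)$ as a sum of such derivatives. Hence $\Gamma(v)\in V$. For the converse, take all $u_i=w$, so that $w\cdot\Gamma(v)=\partial_w^\ell F^{[n]}(v)$. The smallest common $k$-closed subspace exists because intersections of invariant subspaces are invariant.

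(b) For $v\in V$ and $w\in V^\perp$, the generating function of the Hermite tensors gives
\[
\partial_w^\ell F_y(v)=e^{-\|v\|^2/2}\,\E\big[1(Y=y)\,e^{v\cdot Z_V}\langle\He_\ell(Z),w^{\otimes\ell}\rangle\big].
\]
By uniqueness of Laplace transforms, this vanishes for all $v$ and $y$ exactly when $\E[\langle\He_\ell(Z),w^{\otimes\ell}\rangle\mid Z_V,Y]=0$. Polarization in $w$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
We use the pairwise correlation method \cite{feldman}. Let $V=V_k$ and $s=r-\dim V$. If $s=0$, then $R_k$ is the Bayes risk and there is nothing to prove. Otherwise condition on the restriction of $U$ to $V$. The rest of $U$ is a uniformly random orthonormal $s$-frame $W$ in $(UV)^\perp$. Let $P_W$ be the resulting law of $(X,Y)$. Let $P_0$ be the law in which $(Z_V,Y)$ is unchanged and the component of $X$ in $(UV)^\perp$ is an independent standard Gaussian. Under $P_0$, every classifier has risk at least $R_k$.

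Let $p_y\le p_{\max}$ be the density of $\Pr(Z\in\cdot\,,Y=y)$ with respect to $N(0,I_r)$, and let $p_y^V$ be its Gaussian average over $V^\perp$. The ratio $L_W=dP_W/dP_0$ is $p_y/p_y^V$, evaluated at $U^\top x$. Hence $\E_0L_W^2\le\chi:=cp_{\max}$. By Lemma~\ref{lem:closed}(b), given $(Z_V,Y)$, the Hermite expansion of $L_W-1$ in $W^\top X$ starts at degree $k+1$ or later. Components of different degrees are orthogonal, and components of degree $\ell$ in $W^\top X$ and $W'^\top X$ have correlation at most $\|W^\top W'\|^\ell$. Thus
\[
|\E_0(L_W-1)(L_{W'}-1)|\le\chi\|W^\top W'\|^{k+1}.
\]
Put $t=d^{-\alpha/2}$ and define $\theta$ by $\chi\theta^{k+1}=t^2/2$. For fixed $W$ and random $W'$, concentration on the sphere gives
\[
\Pr(\|W^\top W'\|>\theta)\le\eta:=2s^2\exp\big(-(d-r)\theta^2/(2s^2)\big).
\]
Since $2\alpha<k+1$, we have $\eta\le\exp(-d^{2\gamma})$ for some $\gamma>0$ and all large $d$.

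Fix a query $\psi$, and suppose that $\{W:\E_W\psi-\E_0\psi>t\}$ has probability $p>0$. Average $L_W-1$ over this set and apply the Cauchy--Schwarz inequality. This gives $t^2\le t^2/2+\chi\eta/p$, so $p\le2\chi\eta/t^2$. The same holds for $-\psi$.

Let the oracle answer $\E_0\psi$ whenever that is allowed. Fix the randomness of the algorithm, and consider the queries it makes when all answers come from $P_0$. Add the error indicator of its output as one more query. By a union bound, with probability $1-o(1)$ all these expectations differ by at most $t$ under $P_W$ and $P_0$. The output then has risk at least $R_k-t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
We first show that the smallest closed subspace depends algebraically on the coefficients.

\begin{lemma}\label{lem:algebraic}
Let $G_0,\dots,G_m$ be entire, and put $G(t)=G_0+\sum_yt_yG_y$ for $t\in\R^m$. There are $s\ge0$ and an $r\times s$ polynomial matrix $N(t)$ of rank $s$ over the field $\R(t)$ such that, for every $t$, the subspace $V_k(G(t))$ contains the columns of $N(t)$ and has dimension at most $s$.
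\end{lemma}
\begin{proof}
Let $\Gamma_t$ range over the maps \eqref{eq:Gamma} for $G(t)$. Each $\Gamma_t(v)$ is a polynomial in $(t,v)$. Let $\mathcal S$ be the smallest real vector space of polynomial maps $v:\R^m\to\R^r$ that is closed under all the operations $v(t)\mapsto\Gamma_t(v(t))$. Put $\mathcal S(t)=\{v(t):v\in\mathcal S\}$.

The subspace $\mathcal S(t)$ is invariant under every $\Gamma_t$, so it contains $V_k(G(t))$. Conversely, the polynomial maps with $v(t)\in V_k(G(t))$ for all $t$ form a vector space closed under the operations, so they include $\mathcal S$. Hence $\mathcal S(t)=V_k(G(t))$.

Take as the columns of $N$ a maximal subset of $\mathcal S$ that is linearly independent over $\R(t)$. All minors of order $s+1$ formed from elements of $\mathcal S$ vanish identically, so $\dim\mathcal S(t)\le s$.
\end{proof}

The main step is the case of two functions.

\begin{lemma}\label{lem:pencil}
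Let $k\ge2$, and let $F,G$ be entire and nonnegative on $\R^r$. Then $V_k(F+tG)=V_k(F,G)$ for all but finitely many $t\in\R$.
\end{lemma}
\begin{proof}
\emph{A loop of closed subspaces.} Let $N(t)$ be given by Lemma~\ref{lem:algebraic} for $F+tG$. For all but finitely many $t$, it has full column rank, and the projection onto $V_k(F+tG)$ is $N(N^\top N)^{-1}N^\top$. (This is $0$ if $s=0$.) The entries of this matrix are bounded rational functions of $t$, so they have no pole on $\R\cup\{\infty\}$. Substituting $t=\tan a$ therefore gives a smooth $\pi$-periodic family of orthogonal projections $\Pi_a$, $a\in\R$. Let $W_a$ be the range of $\Pi_a$, and put
\[
E_a=F\cos a+G\sin a .
\]
For all but finitely many $a$ modulo $\pi$, we have $W_a=V_k(E_a)$. By continuity, $W_a$ is $k$-closed for $E_a$ for every $a$.

\emph{Equality in Wirtinger's inequality.} Fix a degree $n$. On homogeneous polynomials of degree $n$, use the inner product $\langle f,g\rangle=f(\partial)g$. It is invariant under orthogonal changes of coordinates, and distinct monomials are orthogonal. Put
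\[
f_a=E_a^{[n]},\qquad\varphi_a(\xi)=f_a(\Pi_a\xi).
\]
Primes denote derivatives in $a$. We have $f_a''=-f_a$ and $\varphi_{a+\pi}=-\varphi_a$.

Fix $a$ and choose orthonormal coordinates adapted to $W_a\oplus W_a^\perp$. Call the degree of a monomial in the $W_a^\perp$ coordinates its transverse degree. The polynomial $\varphi_a$ is the part of $f_a$ of transverse degree $0$. Since $W_a$ is $k$-closed, every monomial of $f_a-\varphi_a$ has transverse degree at least $k+1\ge3$. On the other hand,
\[
\varphi_a''(\xi)=f_a''(\Pi_a\xi)+2\nabla f_a'(\Pi_a\xi)\cdot\Pi_a'\xi+\nabla f_a(\Pi_a\xi)\cdot\Pi_a''\xi+\Pi_a'\xi\cdot\nabla^2f_a(\Pi_a\xi)\,\Pi_a'\xi
\]
has transverse degree at most $2$, because $\Pi_a\xi$ involves no transverse coordinate. Therefore
\[
\langle f_a-\varphi_a,\ \varphi_a+\varphi_a''\rangle=0\qquad\text{for every }a .
\]
Integrating over a period, and then by parts, gives
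\[
\int_0^{2\pi}\langle\varphi_a,\varphi_a+\varphi_a''\rangle\,da=\int_0^{2\pi}\langle f_a,\varphi_a+\varphi_a''\rangle\,da=\int_0^{2\pi}\langle f_a+f_a'',\varphi_a\rangle\,da=0 .
\]
In terms of the Fourier coefficients of $a\mapsto\varphi_a$, this says $\sum_{p\in\mathbb Z}(1-p^2)\|\hat\varphi(p)\|^2=0$. We have $\hat\varphi(0)=0$ because $\varphi_{a+\pi}=-\varphi_a$. So only $p=\pm1$ can occur, and $\varphi_a=\varphi_0\cos a+\varphi_{\pi/2}\sin a$.

Sum over $n$ and write $\Phi_a(\xi)=E_a(\Pi_a\xi)$. We obtain
\begin{equation}\label{eq:linear}
\Phi_a=\Phi_0\cos a+\Phi_{\pi/2}\sin a,\qquad\Phi_0=F\circ\Pi_0\ge0,\qquad\Phi_{\pi/2}=G\circ\Pi_{\pi/2}\ge0 .
\end{equation}

\emph{The loop does not move.} Let $w\in W_a^\perp$, and put $w_b=(I-\Pi_b)w$. Then $\partial_w\Phi_a=0$ and $\partial_{w_b}\Phi_b=0$, so $\partial_w\partial_{w_b}$ annihilates both $\Phi_a$ and $\Phi_b$. If $b-a\notin\pi\mathbb Z$, then \eqref{eq:linear} shows that it annihilates $\Phi_0$ and $\Phi_{\pi/2}$. Letting $b\to a$ gives
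\[
\partial_w^2\Phi_0=\partial_w^2\Phi_{\pi/2}=0 .
\]
A nonnegative affine function on a line is constant. Hence $\partial_w\Phi_0=\partial_w\Phi_{\pi/2}=0$. This holds for all $a$ and all $w\in W_a^\perp$, and so for all $w\in W^\perp$, where $W=\bigcap_aW_a$.

Since $W_0$ is $k$-closed for $F$, all derivatives of $F-\Phi_0$ of order at most $k$ vanish on $W_0$, which contains $W$. For $v\in W$, $w\in W^\perp$ and $1\le\ell\le k$, it follows that $\partial_w^\ell F(v)=\partial_w^\ell\Phi_0(v)=0$. So $W$ is $k$-closed for $F$. The same argument with $W_{\pi/2}$ applies to $G$. For all but finitely many $a$ modulo $\pi$, we conclude that
\[
V_k(F,G)\subseteq W\subseteq W_a=V_k(E_a)\subseteq V_k(F,G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Apply Lemma~\ref{lem:algebraic} to $G(q)=\sum_yq_yG_y$. Let $\Psi$ be a nonzero minor of $N$ of order $s$, with $\Psi=1$ if $s=0$. Then $\dim V_k(G(q))\le s$ for all $q$, with equality when $\Psi(q)\ne0$.

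Choose $q^0$ with positive coordinates and $\Psi(q^0)\ne0$, and put $F=G(q^0)\ge0$. For each $y$, Lemma~\ref{lem:pencil} gives $t$ such that
\[
V_k(F+tG_y)=V_k(F,G_y)\supseteq V_k(F).
\]
The left side has dimension at most $s$, and the right side has dimension $s$. So they are equal, and $V_k(F)$ is $k$-closed for every $G_y$. Hence $V_k(G_1,\dots,G_m)=V_k(F)$ has dimension $s$. It contains every $V_k(G(q))$, and therefore equals it when $\Psi(q)\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:identify}}\label{app:identify}
We prove a quantitative form that is also used in Appendix~\ref{app:main}. Let $\Sigma=\{1\}$ in case (i) of Assumption~\ref{as:bias}, and $\Sigma=[0,1/2]$ in case (ii).

\begin{lemma}\label{lem:Lambda}
For each $P$ and $k\ge2$, there are a real-analytic function $\Lambda$ on $\Sigma\times\mathcal Q$ and a constant $K$ such that $\bar V_k\supseteq V_k$ whenever $\Lambda(\sigma,\Q)\ne0$, and
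\[
\Pr\big(|\Lambda(\sigma,\Q)|\le t\big)\le K\rho\,t^{1/K}/\sigma\qquad(0<t\le1,\ \sigma\in\Sigma\setminus\{0\}).
\]
\end{lemma}
\begin{proof}
For every $b\in\R^c$, we have $\bar V_k\supseteq V_k(\sum_jb_j\bar F_j)$.

In case (i), $\sum_jb_j\bar F_j=\sum_y(\Q b)_yF_y$. Let $\Psi$ be given by Theorem~\ref{thm:generic} for $F_1,\dots,F_c$. Choose $q$ with distinct coordinates and $\Psi(q)\ne0$. By (i), we can choose $b$ with distinct coordinates and with $b_j=q_y$ whenever $A_y=\{j\}$. If $|A_y|\ge2$, then $q_y$ is an affine combination of the $b_j$ with $j\in A_y$. So some matrix in the affine hull of $\mathcal Q$ sends $b$ to $q$. Thus $\Lambda=\Psi(\Q b)$ is a nonzero polynomial on $\mathcal Q$, and it has the first property.

In case (ii), take $b_j=j$ and $H=\sum_jb_jH_j\ge0$. Let $\Psi$ be given by Theorem~\ref{thm:generic} for $H,F_1,\dots,F_c$. Choose $q_0>0$ such that $\psi(q)=\Psi(q_0,q_0q)$ is a nonzero polynomial on $\R^c$. By \eqref{eq:Fbar}, $\sum_jb_j\bar F_j$ is a positive multiple of $H+\frac{\sigma}{1-\sigma}\sum_y(\Q b)_yF_y$. Hence $\Lambda=\psi(\frac{\sigma}{1-\sigma}\Q b)$ has the first property. Since all $|A_y|\ge2$, the affine map $\Q\mapsto\Q b$ sends $\mathcal Q$ onto a box with nonempty interior. So the part of $\Lambda(\sigma,\cdot)$ of top degree $p=\deg\psi$ is $(\frac{\sigma}{1-\sigma})^p$ times a fixed nonzero form. By equivalence of norms, $\max_{\mathcal Q}|\Lambda(\sigma,\cdot)|\ge\sigma^p/K$.

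Finally, we use the multivariate Remez inequality \cite{brudnyi}. For a nonzero polynomial $g$ of degree $p\ge1$ on a convex body in $\R^n$, the relative volume of $\{|g|\le t\}$ is at most $4n(t/\max|g|)^{1/p}$. This gives the probability bound in both cases. If $\Lambda$ is constant, the bound is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
Let $t\to0$ in Lemma~\ref{lem:Lambda}, and take a countable union over $k$. If $\sigma=1$, each $\bar F_j$ is a linear combination of the $F_y$, so also $\bar V_k\subseteq V_k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}
In this appendix, constants depend only on $c,r,k,B$. We first bound the error of a single estimate. A sharper bound for Gaussian inputs is given in \cite{dlb}.

\begin{lemma}\label{lem:estimate}
Fix $S,j,\ell,v,\omega$ in \eqref{eq:T}, and let $M=TT^\top$. If each half has $n\ge n_k(d)$ examples, then $\E\|\hat M-M\|^2\le Kn_k(d)/n$.
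\end{lemma}
\begin{proof}
Let $A$ be a tensor of order $\ell$. Use orthonormal coordinates in which the first $r$ coordinates of $X$ are $Z$. Then $\langle\He_\ell(X),A\rangle$ is a sum of at most $K$ products. Each consists of a Hermite polynomial of $Z$ and an independent Gaussian polynomial of degree at most $\ell$ and $L^2$ norm at most $K\|A\|_F$. Gaussian hypercontractivity gives $\|\langle\He_\ell(X),A\rangle\|_{L^{12}}\le K\|A\|_F$. Let $\Theta$ be the random matrix inside the expectation in \eqref{eq:T}. It follows that
\begin{equation}\label{eq:moment}
\|u^\top\Theta w\|_{L^{12}}\le K\|u\|\|w\|\qquad\text{for all }u,w .
\end{equation}
In particular, $\|T\|\le K$. Put $\Delta_i=\hat T_i-T$. It suffices to bound
\[
\hat T_1\hat T_2^\top-M=\Delta_1\hat T_2^\top+T\Delta_2^\top .
\]

Suppose that $\ell\le2$. Since $X$ is sub-Gaussian, $u^\top\Theta w$ has sub-exponential norm at most $K$ for unit vectors $u,w$. Bernstein's inequality and a union bound over nets of the unit spheres give $\E\|\Delta_i\|^2\le Kd/n$ for $n\ge d$. The claim follows because the halves are independent.

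Suppose that $\ell\ge3$, so that $n\ge d^{3/2}$. We use the following bound \cite{tropp}. For independent centered $d_1\times d_2$ matrices $\Xi_1,\dots,\Xi_n$ and $h=\log(d_1+d_2)$,
\[
\E\Big\|\sum_i\Xi_i\Big\|^2\le Kh\max\Big\{\Big\|\sum_i\E\,\Xi_i\Xi_i^\top\Big\|,\Big\|\sum_i\E\,\Xi_i^\top\Xi_i\Big\|\Big\}+Kh^2\,\E\max_i\|\Xi_i\|^2 .
\]
Apply it to independent copies of $(\Theta-T)N/n$, where $N$ is a fixed matrix with at most $d^{\ell-1}$ columns. By \eqref{eq:moment}, the two variance terms are at most $K\|N\|_F^2/n$ and $Kd\|N\|^2/n$. By \eqref{eq:moment} and Minkowski's inequality, $\|(\Theta-T)N\|_F^2$ has $L^6$ norm at most $Kd\|N\|_F^2$. So the expected maximum is at most $Kn^{1/6}d\|N\|_F^2/n^2$. Since $d\log d\le Kn^{5/6}$, we get
\[
\E\|\Delta_iN\|^2\le K\,\frac{\log d}{n}\big(\|N\|_F^2+d\|N\|^2\big).
\]
Taking $N=I$ gives $\E\|\hat T_2\|^2\le K(1+d^{\ell-1}\log d/n)$. Now take $N=T^\top$, and then $N=\hat T_2^\top$ conditionally on the second half. Both satisfy $\|N\|_F^2\le d\|N\|^2$. Therefore
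\[
\E\|\hat M-M\|^2\le K\Big(\frac{d\log d}{n}+\frac{d^\ell\log^2d}{n^2}\Big)\le K\,\frac{n_k(d)}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
(a) Integrating out $X^\circ$ gives $\E[1(\bar Y=j)e^{\zeta\cdot X-\zeta\cdot\zeta/2}]=\bar F_j(U^\top\zeta)$ for $\zeta\in\mathbb C^d$. Put $\zeta=\im v+w$ with $v\in S$ and $w\in S^\perp$, and differentiate at $w=0$. We find that the tensors \eqref{eq:T} for $\cos$ and $\sin$ are the real and imaginary parts of
\begin{equation}\label{eq:formula}
\mathcal T(v)=e^{-\|v\|^2/2}\,(\Pi_{S^\perp}U)^{\otimes\ell}\,\nabla^\ell\bar F_j(\im U^\top v).
\end{equation}
By Assumption~\ref{as:model}, there is a constant $L\ge1$ with $\|\nabla^\ell\bar F_j(\im a)\|_F\le L$ for $\ell\le k+1$ and $\|a\|\le1$. Hence $\mathcal T$ is $2L$-Lipschitz on the unit ball of $S$. Also, each $M$ has the form $\Pi_{S^\perp}UM_0U^\top\Pi_{S^\perp}$, where $M_0$ is $r\times r$ and $\|M_0\|\le L^2$.

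Put $\nu=\tau(1+L^2/\tau)^{-r-1}$. Over all rounds there are at most $K\tau^{-r}$ estimates. By Lemma~\ref{lem:estimate} and Markov's inequality, $\tau^{-K}\delta^{-1}n_k(d)$ examples ensure that all of them satisfy $\|\hat M-M\|\le\nu$, with probability at least $1-\delta$. We work on this event.

Let $\eta=\|(I-UU^\top)\Pi_S\|_F$, which is initially $0$. Suppose that a unit eigenvector $u\in S^\perp$ is added. We have $Mu=\Pi_{S^\perp}Ua$ with $\|a\|\le L^2$, so $(I-UU^\top)Mu=-(I-UU^\top)\Pi_SUa$ has norm at most $L^2\eta$. Since the eigenvalue exceeds $\tau$,
\[
\|(I-UU^\top)u\|\le(L^2\eta+\nu)/\tau .
\]
Thus each addition multiplies $L^2\eta+\nu$ by at most $1+L^2/\tau$. After $r+1$ additions we would have $\eta\le\tau<1$. This is impossible, because a subspace of dimension $r+1$ contains a unit vector orthogonal to the columns of $U$. So the algorithm stops by its eigenvalue test, with $\dim S\le r$.

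At that point every $M$ has norm at most $3\tau$ and rank at most $r$, so $\|T\|_F^2\le3r\tau$. Hence $\|\mathcal T(v)\|_F\le\sqrt{6r\tau}+2L\tau$ on the whole unit ball of $S$. The map $U^\top$ sends this ball onto $\{C^{1/2}a:\|a\|\le1\}$, and $(\Pi_{S^\perp}U)^\top\Pi_{S^\perp}U=I-C$. Comparing \eqref{eq:formula} with \eqref{eq:D} gives $D\le K\sqrt\tau$.

(b) Let $V=\ker(I-C)$. Then $C^{1/2}$ is the identity on $V$, and $(I-C)^{1/2}$ has range $V^\perp$. If $D=0$, then $\partial_w^\ell\bar F_j(\im a)=0$ for $w\in V^\perp$, $1\le\ell\le k$ and $a$ in the unit ball of $V$. The power series of $\partial_w^\ell\bar F_j$ restricted to $V$ is therefore zero. So $V$ is $k$-closed for every $\bar F_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $C=U^\top\Pi_SU$ and any subspace $V\subseteq\R^r$, we have
\begin{equation}\label{eq:overlap}
\|(I-\Pi_S)U\Pi_V\|_F=\|(I-C)^{1/2}\Pi_V\|_F .
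\end{equation}

\begin{proof}[Proof of (a)]
We use the {\L}ojasiewicz inequality \cite[Theorem 6.4]{bierstone}. If $D$ and $g$ are nonnegative continuous subanalytic functions on a compact subanalytic set, and $g=0$ wherever $D=0$, then $g\le KD^{1/K}$ for some $K$.

Fix $P$. The tuples $(\sigma,\Q,C^{1/2},(I-C)^{1/2})$ with $\sigma\in\Sigma$, $\Q\in\mathcal Q$ and $0\preceq C\preceq I$ form a compact semialgebraic set. On this set $D$ is continuous and subanalytic, since $D^2$ is a maximum of real-analytic functions over finitely many compact balls. The function
\[
g=|\Lambda(\sigma,\Q)|\,\|(I-C)^{1/2}\Pi_{V_k}\|_F
\]
is continuous and subanalytic too. If $D=0$ and $\Lambda\ne0$, then $V_k\subseteq\bar V_k\subseteq\ker(I-C)$ by Lemmas~\ref{lem:Lambda} and \ref{lem:alg}(b). So $D=0$ implies $g=0$, and hence $g\le KD^{1/K}$.

By Lemma~\ref{lem:Lambda}, $|\Lambda|\ge(\sigma\delta/\rho)^K$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:alg}(a), $D\le K\sqrt\tau$ with probability at least $1-\delta/2$. Choose $\tau=(\sigma\epsilon\delta/\rho)^{K'}$ for a large enough constant $K'$, and apply \eqref{eq:overlap}.
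\end{proof}

\begin{proof}[Proof of (b)]
The moment bound in Assumption~\ref{as:model} makes $\mathcal P$ tight, and hence weakly compact. It also shows that weak convergence of problems implies locally uniform convergence of the $\bar F_j$, and of their derivatives, on $\mathbb C^r$. So $D$ is jointly continuous in $(P,\Q,C)$.

Let $\kappa=B+1$, so that $\E(u\cdot X)^2\le\kappa^2\|u\|^2$ for all $u$. For an integer $s\ge1$, define
\[
\mathcal R_s(P,C)=\inf_{V,h}\Big\{1-\E\,h_Y(Z_V)+\kappa\operatorname{Lip}(h)\,\|(I-C)^{1/2}\Pi_V\|_F\Big\}.
\]
Here $V$ ranges over subspaces of $\R^r$, and $h$ over maps from $\R^r$ to the probability simplex whose largest coordinate Lipschitz constant $\operatorname{Lip}(h)$ is at most $s$. By \eqref{eq:overlap} and $Z=U^\top X$, the expression in braces bounds the risk of the randomized classifier $x\mapsto h(\Pi_VU^\top\Pi_Sx)$ whenever $C=U^\top\Pi_SU$.

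Let $\mathcal B_s(P)$ be the set of $\Q\in\mathcal Q$ for which some $0\preceq C\preceq I$ satisfies
\[
D(P,\Q,C)\le1/s\qquad\text{and}\qquad\mathcal R_s(P,C)\ge\beta+\epsilon/4 .
\]
This set is closed, because $D$ is continuous and $\mathcal R_s$ is upper semicontinuous in $C$. We claim that
\begin{equation}\label{eq:uniform}
\sup_{P\in\mathcal P}\mu(\mathcal B_s(P))\to0\qquad\text{as }s\to\infty .
\end{equation}
Suppose not. Along a subsequence there are $P_s\to P$ in $\mathcal P$ with $\mu(\mathcal B_s(P_s))\ge\delta_0>0$. The matrices that lie in infinitely many of these sets have measure at least $\delta_0$. By Theorem~\ref{thm:identify}, one of them, $\Q$, satisfies $\bar V_k\supseteq V_k$ for the limit problem $P$. Pass to a further subsequence along which $\Q\in\mathcal B_s(P_s)$ and the corresponding matrices $C_s$ converge to some $C$. Then $D(P,\Q,C)=0$, so $(I-C)^{1/2}\Pi_{V_k}=0$ by Lemma~\ref{lem:alg}(b). Lipschitz maps are dense in $L^1$ of the law of $Z_{V_k}$, so there is a Lipschitz $h$ with $1-\E_Ph_Y(Z_{V_k})\le\beta+\epsilon/8$. Using this fixed pair $(V_k,h)$ gives $\limsup\mathcal R_s(P_s,C_s)\le\beta+\epsilon/8$. This contradiction proves \eqref{eq:uniform}.

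Choose $s$ so that the supremum in \eqref{eq:uniform} is at most $\delta/(3\rho)$. Run Step 1 with $K\sqrt\tau\le1/s$ and failure probability $\delta/3$. With probability at least $1-2\delta/3$, we have $\dim S\le r$, and some $s$-Lipschitz randomized classifier on $S$ has risk below $\beta+\epsilon/4$.

In Step 2, take the ball of radius $\kappa\sqrt{8r/\epsilon}$ and cells of diameter at most $\epsilon/(8s)$. The exterior has probability at most $\epsilon/8$. Freezing the randomized classifier at one point of each interior cell costs at most $\epsilon/8$. In each cell, the best deterministic label is at least as good as a randomized one. So some classifier considered in Step 2 has risk at most $\beta+\epsilon/2$. The number of these classifiers is bounded independently of $d$. By Hoeffding's inequality, a constant number $m$ of true labels gives $R(\hat f)\le\beta+\epsilon$, except with further probability $\delta/3$.
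\end{proof}

\section{Proofs of Theorem~\ref{thm:notrue} and Corollary~\ref{cor:linear}}\label{app:notrue}
\begin{proof}[Proof of Theorem~\ref{thm:notrue}]
In both cases we find $\gamma(\Q)$, positive for $\mu$-almost every $\Q$, such that every classifier satisfies
\begin{equation}\label{eq:compare}
\gamma(\Q)R(f)\le\E\lambda(f(X),\bar Y)-\E\lambda(Y,\bar Y)\le2R(f).
\end{equation}
In case (1), $\E[e_{\bar Y}\mid X,Y]=\Q_Y$, so the middle term is $\E\|\Q_{f(X)}-\Q_Y\|^2$. Take $\gamma=\min_{y\ne y'}\|\Q_y-\Q_{y'}\|^2$, which is almost surely positive by Assumption~\ref{as:bias}(i). In case (2), $\lambda(Y,\bar Y)=0$. If $f(X)\ne Y$, then $A_Y\setminus A_{f(X)}$ is nonempty, and $\bar Y$ falls in it with conditional probability at least $\gamma=\sigma\min_y\min_{j\in A_y}Q_{yj}$.

Choose $\gamma_0\in(0,1)$ with $\mu(\gamma<\gamma_0)\le\delta/(3\rho)$. Apply the proof of Theorem~\ref{thm:main}(b) with $\gamma_0\epsilon/2$ in place of $\epsilon$ and $\delta/2$ in place of $\delta$. With probability at least $1-\delta/3$, the finite class of Step 2 contains a classifier of risk at most $\gamma_0\epsilon/4$. A constant number of fresh complementary labels estimates $\E\lambda(f(X),\bar Y)$ within $\gamma_0\epsilon/4$ for all its members, with probability at least $1-\delta/3$. When also $\gamma\ge\gamma_0$, \eqref{eq:compare} shows that the empirical minimizer satisfies $\gamma_0R(\hat f)\le\gamma_0\epsilon/2+\gamma_0\epsilon/2$.
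\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The separable problems form a weakly closed set. Indeed, along a convergent sequence we may assume that the unit vectors $(u,b)$ converge. Then $(u\cdot Z+b,Y)$ converges in law. The sign conditions and \eqref{eq:smallball} are upper bounds on probabilities of open sets, so they pass to the limit.

Next, $R_2=0$ for every separable problem. Let $V=V_2$. By Lemma~\ref{lem:closed}(b),
\[
\E[u\cdot Z+b\mid Z_V,Y]=u\cdot Z_V+b .
\]
By \eqref{eq:smallball}, $u\cdot Z+b$ is almost surely strictly positive on $\{Y=y\}$ and strictly negative on $\{Y=y'\}$. The same is therefore true of $u\cdot Z_V+b$. So $Y$ is the unique class that wins all its pairwise comparisons based on $Z_V$. Theorem~\ref{thm:notrue} with $k=2$ gives the first claim.

A linear classifier with $c$ classes depends on at most $c-1$ directions. For each pair of classes, let $(u,b)$ be the normalized difference of their scores. If the two scores are identical, one of the classes is empty, and we take $(u,b)=(0,\pm1)$. For standard Gaussian $Z$ and a unit vector $(u,b)$, the law of $u\cdot Z+b$ has density at most $1$ on $[-1/2,1/2]$, as one sees by treating $\|u\|\ge1/2$ and $|b|\ge\sqrt3/2$ separately. So \eqref{eq:smallball} holds for $B\ge2$. The moment bound of Assumption~\ref{as:model} holds once $B$ is large enough in terms of $r$.
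\end{proof}

\end{document}
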